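\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathscr A}
\newcommand{\J}{\mathscr J}
\newcommand{\HH}{\mathscr H}
\newcommand{\EE}{\mathfrak E}
\newcommand{\R}{\mathbb R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{Rapid stabilization of the heat equation with unknown potential and drift, constant or Gevrey-2 in time,\\ by one localized linear controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation with a known smooth conductivity on a bounded connected open set of $\R^n$, controlled from an arbitrary nonempty open subset. The potential and the drift are unknown. They are only bounded and measurable in space, and they are constant in time or, more generally, Gevrey of order two in time. Bounds for them are known, but may be arbitrarily large. For every decay rate, we prove that a single finite-dimensional linear time-invariant controller, fed with finitely many Fourier coefficients of the state, stabilizes all these equations at that rate with a uniform constant. If the boundary of the control region has measure zero, an infinite-dimensional variant containing the multivalued sign operator also rejects any disturbance of known bound acting in that region. The proof removes a fictitious control region one thin shell at a time, by means of weights that depend on the time frequency. The size of the controller and the constants are not explicit.
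\end{abstract}

\section{Introduction}

A feedback law for a diffusion process is computed from a model. The lower-order coefficients of the model, such as a reaction rate or the velocity of a carrier fluid, are often its least reliable part. When the actuators occupy a small subdomain, an error in these coefficients acts mostly where the control is absent. We ask how large such an error may be if one fixed linear controller has to cope with it.

For known coefficients, rapid stabilization from an arbitrary subdomain is well understood. Xiang \cite{X} derived an explicit finite-rank feedback from the spectral inequality of Lebeau and Robbiano \cite{LR}; see \cite{XXZ} for a linear-quadratic approach. Time-dependent coefficients can be treated by a Riccati feedback, which uses their future values \cite{BRS}. In one dimension, backstepping applies to known coefficients that have Gevrey regularity in time \cite{MK,KD}.

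Our starting point is the work of Calle, Guzm\'an and Parada \cite{CGP}, extended to fluids in \cite{CGPP}. They add a multivalued sign term to Xiang's feedback and thereby reject an unknown bounded disturbance supported in the control region. Parameter uncertainty is one of their motivations, and they close by explaining how to include a potential. That potential has to be known, since the feedback is built from its eigenfunctions. An error in it is not supported in the control region, so the sign term does not remove it. Moreover, no argument that uses only the operator norm of the error can go beyond a finite size (Remark \ref{rem:nonlocal}).

Large uncertainties have been handled in other ways. One can spread actuators over the whole domain \cite{AT,KR}. For time-independent parameters one can use a nonlinear controller that adapts or switches \cite{LM,SK}. On the torus, a fixed localized feedback tolerates multiplicative noise that is sufficiently analytic in space \cite{HP}. In finite dimensions, one linear controller is known to suffice for families of minimum-phase plants with a common high-frequency behavior \cite{Kw}.

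We prove that, for the heat equation controlled from any open set, the size of the uncertainty is no obstacle. Fix a decay rate and arbitrary bounds on the potential and the drift, which are assumed constant or Gevrey of order two in time. Then one finite-dimensional linear time-invariant controller stabilizes every equation within these bounds at that rate (Theorem \ref{thm:1}). Its sensors and actuators are of the same type as in \cite{X}. It does not identify the coefficients, and it needs no regularity of them in space. To our knowledge this is new even for time-independent potentials and no drift. When the control region has a negligible boundary, we also obtain the exact disturbance rejection of \cite{CGP} for the whole family at once (Theorem \ref{thm:2}).

The idea is as follows. We regard the unknown terms as a source, which can be reconstructed from the state. If the control region fills almost all of the domain, the source outside it is harmless. We then give up a thin shell of the control region. A control on the inner side of the shell cancels, on the outer side, almost all of the field produced by sources in the shell. This creates a very large field in the shell, which the unknown coefficients turn into new sources. That loop is nevertheless a contraction for a weight that behaves like $e^{r\re\sqrt{i\sigma}}$, where $r$ is the radius and $\sigma$ is the time frequency. Such a weight commutes with multiplication by functions of $x$, and it is compatible with multiplication by Gevrey-2 functions of $t$.

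Several ingredients are classical. These are the parametrization of controllers through the reconstructed source \cite{Za}, frequency-dependent scalings for structured uncertainty \cite{Do}, the continuation argument that recovers causality \cite{MR}, and almost decoupling \cite{Wi}. Cancelling finitely many multipoles is familiar from active cloaking \cite{GMO}. The kernel in Section \ref{sec:ineq} is modeled on the Faddeev Green function used in \cite{SU}, with a weight convexified as in Carleman estimates and coefficients frozen as in Levi's method.

Section \ref{sec:problem} states the results. Section \ref{sec:ineq} proves the weighted inequality on a shell. The controllers are designed in Section \ref{sec:design}, and the closed loops are studied in Section \ref{sec:wp}. Section \ref{sec:end} discusses the limits of the method. Two elementary estimates are proved in the appendices.

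\section{Problem Statement}\label{sec:problem}

Throughout the paper, $\Omega\subset\R^n$ is bounded, open and connected, with $n\ge1$, and $\omega\subset\Omega$ is open and nonempty. The conductivity $\gamma$ is a known real symmetric matrix with entries in $C^\infty(\Omega)$, bounded and uniformly positive definite. No regularity of $\partial\Omega$ is needed. We study
\begin{equation}\label{P}\tag{P}
\begin{cases}
y_t-\operatorname{div}(\gamma\nabla y)=a(t,x)y+b(t,x)\cdot\nabla y+p+\chi_\omega(u+d)&\text{in }(0,\infty)\times\Omega,\\
y=0&\text{on }(0,\infty)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Here $\chi_\omega$ is the indicator function of $\omega$, $u$ is the control, and $d$ is a localized disturbance. The additional source $p\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$ may be zero. Solutions are weak solutions in $C([0,\infty);L^2(\Omega))\cap L^2_{\rm loc}([0,\infty);H^1_0(\Omega))$. Table \ref{tab} places the problem among earlier works.

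\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Works&Actuators&Information on the coefficients&Controller\\\hline
\cite{X,CGP}&any open set&exact&static\\
\cite{BRS}&any open set&exact, including the future&linear, time-varying\\
\cite{MK,KD}&end of an interval&exact, Gevrey in time&linear, time-varying\\
\cite{SK}&boundary, mainly $n=1$&unknown, constant in time&nonlinear, adaptive\\
\cite{AT,KR}&spread over $\Omega$&bounds or present values&linear\\
Theorem \ref{thm:1}&any open set&only the bounds in (A1)&linear, time-invariant
\end{tabular}
\caption{Some stabilization results for parabolic equations.}\label{tab}
\end{table}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$. Let $\A=-\operatorname{div}(\gamma\nabla)$ with Dirichlet conditions. Let $(e_i)$ be a real orthonormal basis of eigenfunctions, with eigenvalues $0<\tau_1\le\tau_2\le\cdots$, and let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. As in \cite{X,CGP}, set
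\[
X_N=\big((y,e_i)\big)_{i\le N},\qquad A_N=-\operatorname{diag}(\tau_1,\dots,\tau_N),\qquad J_N=\big((\chi_\omega e_i,e_j)\big)_{i,j\le N}.
\]
The set $\sign(f)$ is $\{f/\|f\|\}$ if $f\ne0$, and is the closed unit ball of $L^2(\Omega)$ if $f=0$.

The controller does not know $a$, $b$ or $d$. It knows only the positive constants $L$, $K$ and $D$ in the following assumptions.
\begin{itemize}
\item[\bf(A1)] The function $(a,b):\R\times\Omega\to\R^{1+n}$ is measurable. For almost every $x$ it is smooth in $t$, and
\[
|\partial_t^j(a,b)(t,x)|\le LK^j(j!)^2\qquad\text{for all }t\in\R,\ j\ge0 .
\]
\item[\bf(A2)] The function $d:[0,\infty)\to L^2(\Omega)$ is measurable, and $\|d(t)\|\le D$ for almost every $t$.
\end{itemize}
For time-independent coefficients, (A1) says only that $|(a,b)|\le L$ almost everywhere.

\begin{thm}\label{thm:1}
Let $\lambda,L,K>0$. There are integers $N,m$, a real square matrix $\mathsf M$ of size $(m+1)N$, and $C>0$, all depending only on $\Omega,\omega,\gamma,\lambda,L,K$, with the following property. Consider the controller
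\begin{equation}\label{eq:lin}
\begin{pmatrix}\xi'\\U_N\end{pmatrix}=\mathsf M\begin{pmatrix}\xi\\X_N\end{pmatrix},\qquad u=\sum_{i=1}^N(U_N)_i\,e_i,\qquad \xi(t)\in\R^{mN}.
\end{equation}
For every $(a,b)$ satisfying {\rm(A1)}, every $p$ and all initial data, system \eqref{P}, \eqref{eq:lin} with $d=0$ has a unique solution. For all $t\ge0$,
\begin{equation}\label{eq:main}
e^{2\lambda t}\big(\|y(t)\|^2+|\xi(t)|^2\big)+\int_0^te^{2\lambda s}\|y\|_{H^1}^2\,ds\le C\Big(\|y_0\|^2+|\xi(0)|^2+\int_0^te^{2\lambda s}\|p\|^2ds\Big).
\end{equation}
\end{thm}

If $\chi_\omega d$ is included in $p$, then \eqref{eq:main} shows that a bounded disturbance leaves a bounded error. The sign operator removes this error.

\begin{thm}\label{thm:2}
Let $\lambda,L,K,D>0$, and assume that $\partial\omega$ has Lebesgue measure zero. There is a time-invariant feedback, given in Section \ref{sec:hat}, with internal state $(z,\zeta)\in L^2(\Omega)\times\R^{mN}$, which is linear except for the term $-D\sign(\chi_\omega(y-z))$ and has the following property. For every $(a,b)$ satisfying {\rm(A1)}, every $d$ satisfying {\rm(A2)} and all initial data, the closed loop with $p=0$ has a unique solution $(y,z,\zeta)$, and
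\[
\|y(t)\|+\|z(t)\|+|\zeta(t)|\le Ce^{-\lambda t}\big(\|y_0\|+\|z(0)\|+|\zeta(0)|\big),\qquad t\ge0 .
\]
The constant $C$ and the linear part of the feedback depend only on $\Omega,\omega,\gamma,\lambda,L,K$.
\end{thm}

The controller of Theorem \ref{thm:1} also serves for all equilibria of a class of nonlinear equations.

\begin{cor}\label{cor}
Let $\Phi\in C^1(\R)$ have a uniformly continuous derivative with $|\Phi'|\le L$. Let $\bar y\in H^1_0(\Omega)$ be any solution of $\A\bar y=\Phi(\bar y)$. Apply \eqref{eq:lin}, with $X_N$ computed from $y-\bar y$, to $y_t+\A y=\Phi(y)+\chi_\omega u$. If $\|y_0-\bar y\|+|\xi(0)|$ is small enough, then
\[
\|y(t)-\bar y\|^2+|\xi(t)|^2\le Ce^{-2\lambda t}\big(\|y_0-\bar y\|^2+|\xi(0)|^2\big),\qquad t\ge0 .
\]
\end{cor}

\begin{rem}\label{rem:nonlocal}
It is essential that the unknown terms act locally in space. Suppose that $\Omega\setminus\overline\omega\ne\emptyset$, and take $\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\|\varphi\|=1$. For the equation $y_t+\A y=(y,\A\varphi)\varphi+\chi_\omega u$, the quantity $(y,\varphi)$ is conserved, whatever the control. Thus Theorem \ref{thm:1} is false for general perturbations of operator norm at most $L$ as soon as $L\ge\|\A\varphi\|$.
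\end{rem}

\section{Weighted Inequality}\label{sec:ineq}

In Sections \ref{sec:ineq} and \ref{sec:design} the spaces are complexified. We write $H=L^2(\Omega)$, and functions on a subset of $\Omega$ are extended by zero. Let
\[
\Pi=\{q\in\mathbb C:\re q\ge1\}.
\]
We denote by $\HH$ the class of functions $T$, with values in the bounded operators between two $L^2$ spaces, that are holomorphic near $\Pi$, tend to zero in norm as $|q|\to\infty$ in $\Pi$, and satisfy $T(\bar q)\bar f=\overline{T(q)f}$. Put
\[
\J y=(y,\nabla y),\qquad Z(q)=\J(q+\A)^{-1}:H\to H^{1+n}.
\]
The eigenfunction expansion shows that $Z(q)$ is compact and that $\|Z(q)\|\le C|q|^{-1/2}$ on $\Pi$, so $Z\in\HH$. By the Lax--Milgram lemma, $Z(q)$ is also bounded from $H^{-1}(\Omega)$ to $H^{1+n}$, uniformly on $\Pi$.

If $T\in\HH$ has compact values, then $T(\Pi)\cup\{0\}$ is a compact set of compact operators. Hence, for bounded self-adjoint operators $S_j$ on the appropriate space,
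\begin{equation}\label{eq:compact}
S_j\to0\text{ strongly}\quad\Longrightarrow\quad\sup_\Pi\|S_jT\|\to0,\quad\text{respectively}\quad\sup_\Pi\|TS_j\|\to0 .
\end{equation}

We equip $\Omega$ with the Riemannian metric $\gamma^{-1}$. We call $B_R(x_0)$ a \emph{normal ball} if $\exp_{x_0}$ is a diffeomorphism from the tangent ball of radius $3R$ onto an open subset of $\Omega$. The image of the open tangent ball of radius $r$ is denoted by $B_r$.

The next result is our main tool. Note that the admissible thickness $h_0$ does not depend on $\varepsilon$.

\begin{prop}\label{prop:shell}
Let $B_R(x_0)$ be a normal ball, $0<\rho<R$ and $\delta>0$. There is $h_0>0$ with the following property. Let $\rho\le r_0<r_1\le R$ with $h:=r_1-r_0\le h_0$, let $\Sigma=B_{r_1}\setminus B_{r_0}$, and let $\varepsilon>0$. Then there are $V\in\HH$, with $V(q):L^2(\Sigma)\to L^2(B_{r_0})$, and a continuous weight $w:\Pi\times\overline\Sigma\to(0,1]$, such that
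\begin{equation}\label{eq:holder}
|\log w(q,x)-\log w(q',x)|\le h|q-q'|^{1/2}.
\end{equation}
Moreover, for all $q\in\Pi$ and $g\in L^2(\Sigma)$, the function $Y=Z(q)(g+V(q)g)$ satisfies
\begin{equation}\label{eq:shell}
\|wY\|_{L^2(\Sigma)}\le\delta\|wg\|_{L^2(\Sigma)},\qquad \|Y\|_{L^2(\Omega\setminus B_{r_1})}\le\varepsilon\|wg\|_{L^2(\Sigma)},
\end{equation}
where $w=w(q,\cdot)$.
\end{prop}

We first describe the weight and a scalar kernel. Let $h\le1$, $M\ge1$ and $\eta>0$. For $r\in[r_0,r_1]$ set
\begin{equation}\label{eq:weight}
\mu(r)=M\Big(1+\frac{r_1-r}{h}\Big),\qquad w(q,r)=\exp\Big(-\int_r^{r_1}\re\sqrt{q+\mu(r')}\,dr'\Big).
\end{equation}
All powers are principal values. For $\tau\ge0$, $s\in(r_0,r_1)$ and $r\in\R$, set
\begin{equation}\label{eq:kernel}
\Gamma(r,s,\tau)=\frac{e^{-\kappa|r-s|}-\theta(q)\mathbf 1_{\{\tau\le\mu(s)\}}e^{-\kappa(r-s)}}{2\kappa},\qquad \kappa=\sqrt{q+\tau},\quad\theta(q)=e^{-\eta q^{3/4}}.
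\end{equation}
Then $(q+\tau-\partial_r^2)\Gamma$ is the Dirac mass at $r=s$. When $\theta=1$, the second term cancels the tangential frequencies $\tau\le\mu(s)$ on the outer side of the source. The factor $\theta$ switches this cancellation off at very high time frequencies.

\begin{lem}\label{lem:kernel}
For each $M\ge1$ there is $\eta>0$ such that the following estimates hold with an absolute constant $C$. Let $q\in\Pi$, $\tau\ge0$ and $s\in(r_0,r_1)$. Write $w(r)=w(q,r)$, $\ell=|r-s|$ and $\beta=M|q+M|^{-1/2}$. Then, for $r\ne s$,
\begin{align}
\frac{w(r)}{w(s)}\big(|\kappa\Gamma|+|\partial_r\Gamma|\big)&\le C&&\text{if }r_0<r<r_1,\label{K1}\\
\frac{w(r)}{w(s)}\,\ell\,(1+\tau)|\Gamma|&\le C\big(1+\beta\ell\,e^{-\beta\ell^2/(12h)}\big)&&\text{if }r_0<r<r_1,\label{K2}\\
\frac{1}{w(s)}\big(|\kappa\Gamma|+|\partial_r\Gamma|\big)&\le Ce^{-\sqrt M(r-r_1)}&&\text{if }r_1<r<r_1+h.\label{K3}
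\end{align}
\end{lem}

The proof is in Appendix \ref{app:kernel}.

\begin{proof}[Proof of Proposition \ref{prop:shell}]
Take $h_0\le\min(1,\rho/2)$, and use the weight \eqref{eq:weight} with $\eta$ given by Lemma \ref{lem:kernel}. The number $M$ is chosen last. Inequality \eqref{eq:holder} holds because $|\sqrt{q_1}-\sqrt{q_2}|\le|q_1-q_2|^{1/2}$ in the right half-plane. Below, $C$ depends only on $\Omega,\gamma,x_0,\rho,R$, while $C_h$ may also depend on $h$. Neither depends on $M$ or $q$.

\emph{Step 1: coordinates.} Use polar normal coordinates in $[\rho/2,2R]\times S$, where $S$ is the unit sphere. On this set the $L^2$ and $H^1$ norms of the product structure are equivalent to the Euclidean ones. By the Gauss lemma,
\[
\A=-\partial_r^2+\Lambda(r)+\mathscr L_1 .
\]
Here $\mathscr L_1$ is a first-order operator with smooth coefficients. The operator $\Lambda(r)$ is elliptic, of second order and in divergence form on $S$. It is nonnegative and self-adjoint in $L^2(S)$, and its coefficients are smooth in all variables. When $n=1$, $S$ consists of two points and $\Lambda=0$. By elliptic regularity on $S$, for $r,s\in[\rho/2,2R]$,
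\begin{equation}\label{eq:Lambda}
\begin{gathered}
\|\phi\|_{H^1(S)}+\|(\Lambda(r)-\Lambda(s))\phi\|_{H^{-1}(S)}\le C\|(1+\Lambda(s))^{1/2}\phi\|_{L^2(S)},\\
\|(\Lambda(r)-\Lambda(s))\phi\|_{L^2(S)}\le C|r-s|\,\|(1+\Lambda(s))\phi\|_{L^2(S)} .
\end{gathered}
\end{equation}

\emph{Step 2: a parametrix.} For $g\in L^2(\Sigma)$ and $r\in(r_0-h,r_1+h)$, define by functional calculus
\[
v_g(r)=\int_{r_0}^{r_1}\Gamma(r,s,\Lambda(s))g(s)\,ds,\qquad
\mathcal Rg(r)=\int_{r_0}^{r_1}\big(\Lambda(r)-\Lambda(s)\big)\Gamma(r,s,\Lambda(s))g(s)\,ds .
\]
For $q\in\Pi$ we have $|\kappa|^2\ge\max(|q|,1+\tau)$ and $\re\kappa\ge|\kappa|/\sqrt2$. Therefore, for $\ell=|r-s|\le2$,
\begin{equation}\label{eq:rough}
|\kappa\Gamma|+|\partial_r\Gamma|+\ell(1+\tau)|\Gamma|\le Ce^{-|q|^{1/2}\ell/2}+CM|\theta(q)|e^{2(|q|+2M)^{1/2}} .
\end{equation}
With \eqref{eq:Lambda}, this shows that $v_g\in H^1$ and $\mathcal Rg\in L^2$ on $(r_0-h,r_1+h)\times S$. For each fixed $s$, $\Gamma$ is a fundamental solution. Hence, in the sense of distributions,
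\[
(q-\partial_r^2+\Lambda(r))v_g=g+\mathcal Rg .
\]
Let $\psi\in C_c^\infty(r_0-h,r_1+h)$ equal $1$ near $[r_0,r_1]$. Then $\psi v_g\in H^1_0(\Omega)$ and
\begin{equation}\label{eq:param}
(q+\A)(\psi v_g)=g+W(q)g,\qquad W(q)g:=\psi\mathcal Rg+\psi\mathscr L_1v_g+[\A,\psi]v_g .
\end{equation}

We claim that $W\in\HH$. The scalar kernels are holomorphic for $\re q>0$, and the left-hand side of \eqref{eq:rough} is bounded there, locally uniformly in $q$ and uniformly in $r,s,\tau$. So $W$ is holomorphic, and it has the required symmetry. Since $|\theta(q)|\le\exp(-\eta\cos(3\pi/8)|q|^{3/4})$, the integral over $\ell\in(0,2)$ of the right-hand side of \eqref{eq:rough} tends to zero as $|q|\to\infty$. Schur's test gives $\|W(q)\|\to0$, which proves the claim.

Write $W=W_-+W_0+W_+$, by restricting $Wg$ to $B_{r_0}$, to $\Sigma$ and to $\Omega\setminus B_{r_1}$ respectively.

\emph{Step 3: estimates.} The integral over $\ell\in(0,h)$ of the right-hand side of \eqref{K2} is at most $Ch$, whatever the value of $\beta$. Thus \eqref{K1}, \eqref{K2}, \eqref{eq:Lambda} and Schur's test give
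\begin{equation}\label{eq:in}
\|w\J v_g\|_{L^2(\Sigma)}+\|wW_0g\|_{L^2(\Sigma)}\le Ch\|wg\|_{L^2(\Sigma)} .
\end{equation}
For $r_1<r<r_1+h$, \eqref{K3} and the first line of \eqref{eq:Lambda} give
\[
\|v_g(r)\|_{H^1(S)}+\|\partial_rv_g(r)\|_{L^2(S)}+\|\mathcal Rg(r)\|_{H^{-1}(S)}\le Ce^{-\sqrt M(r-r_1)}\|wg\|_{L^2(\Sigma)} .
\]
Square and integrate in $r$. Since $L^2(r_1,r_1+h;H^{-1}(S))$ embeds in $H^{-1}(\Omega)$, we obtain
\begin{equation}\label{eq:out}
\|\J(\psi v_g)\|_{L^2(\Omega\setminus B_{r_1})}+\|W_+g\|_{H^{-1}(\Omega)}\le C_hM^{-1/4}\|wg\|_{L^2(\Sigma)} .
\end{equation}

\emph{Step 4: conclusion.} Choose $h_0$ so that $Ch_0\le\min(1/2,\delta/4)$ for the constant in \eqref{eq:in}. For each $q\in\Pi$ the weighted norm is equivalent to the norm of $L^2(\Sigma)$, so $I+W_0(q)$ is invertible. Its inverse is holomorphic near $\Pi$ and tends to $I$ at infinity. Hence
\[
V:=W_-(I+W_0)^{-1}\in\HH .
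\]
Given $g$, let $g_1=(I+W_0)^{-1}g$. Then $\|wg_1\|_{L^2(\Sigma)}\le2\|wg\|_{L^2(\Sigma)}$, and \eqref{eq:param} applied to $g_1$ gives
\[
Z(q)(g+Vg)=\J(\psi v_{g_1})-Z(q)W_+g_1 .
\]
By \eqref{eq:in}, \eqref{eq:out} and $w\le1$, the two inequalities in \eqref{eq:shell} hold with the constants $\delta/2+C_hM^{-1/4}$ and $C_hM^{-1/4}$. It remains to take $M$ large.
\end{proof}

\section{Feedback Design}\label{sec:design}

Fix $\lambda,L,K$ and put $\nu=\lambda+1$. We write \eqref{P} as
\begin{equation}\label{eq:f}
y'+(\A+\nu)y=f+\chi_\omega(u+d),\qquad f=(a+\nu,b)\cdot\J y+p .
\end{equation}
We first look for a control $\tilde u$ that is a causal linear function of $f$. We then express it in terms of $y$. Finally, we add a term $\hat u$ to deal with $d$.

For a function on $\R$ with values in an $L^2$ space, set
\[
\tn f^2=\int_\R e^{2\lambda t}\|f(t)\|^2dt,\qquad \widehat f(\sigma)=\frac1{\sqrt{2\pi}}\int_\R e^{(\lambda-i\sigma)t}f(t)\,dt .
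\]
Then $\tn f=\|\widehat f\|_{L^2}$, and $\partial_t+\nu$ corresponds to multiplication by $q=1+i\sigma$. A function $T\in\HH$ acts by $\widehat{Tf}(\sigma)=T(1+i\sigma)\widehat f(\sigma)$, with norm at most $\sup_\Pi\|T\|$. By the Paley--Wiener theorem this operator is \emph{causal}: for every $t$, if $f$ vanishes on $(-\infty,t)$, then so does $Tf$.

Let $\alpha=1/(4\sqrt K)$. A measurable function $w:\R\times\Omega\to[0,1]$ is a \emph{slow weight} if
\[
w(\sigma,x)\le e^{\alpha|\sigma-\sigma'|^{1/2}}w(\sigma',x)\qquad\text{for all }\sigma,\sigma',x.
\]
We put $\tn f_w=\|w\widehat f\|_{L^2(\R\times\Omega)}$. The indicator function of any measurable subset of $\Omega$ is a slow weight.

\begin{lem}\label{lem:gevrey}
There is $L_1=L_1(\lambda,L,K)>0$ such that, under {\rm(A1)}, the operator $EY=(a+\nu,b)\cdot Y$ satisfies
\begin{equation}\label{eq:class}
\tn{EY}_w\le L_1\tn Y_w\qquad\text{for every slow weight $w$ and every $Y$ with }\tn Y<\infty .
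\end{equation}
\end{lem}

For time-independent coefficients this is immediate, with $L_1=L+\nu$. The general case is proved in Appendix \ref{app:gevrey}.

Let $\EE$ be the set of all linear operators $E$ that satisfy \eqref{eq:class}. If $E\in\EE$, $s\in[0,1]$ and $G\subset\Omega$ is measurable, then $sE$ and $\chi_GE$ belong to $\EE$, and $\tn{\chi_GEY}\le L_1\tn{\chi_GY}$.

\begin{defi}
Let $T\in\HH$, with $T(q):H\to H^{1+n}$, and let $G\subset\Omega$ be measurable. We say that $T$ is \emph{robust on $G$} if there is $C_0$ such that
\[
\tn f\le C_0\tn{f-\chi_GETf}\qquad\text{for all }E\in\EE\text{ and all }f=\chi_Gf\text{ with }\tn f<\infty .
\]
\end{defi}

\begin{lem}\label{lem:robust}
\begin{enumerate}
\item[(i)] If $T$ is robust on $\Omega$, then so is every $T'\in\HH$ with $\sup_\Pi\|T'-T\|$ small enough.
\item[(ii)] If $T$ is robust on $\Omega$, then it is robust on $G$. If $T$ is robust on $G$, then $T\chi_G$ is robust on $\Omega$.
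\item[(iii)] If $T$ is robust on $\Omega$ and $E\in\EE$ is causal, then $I-ET$ has a causal inverse of norm at most $C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), it suffices that $C_0L_1\sup\|T'-T\|\le1/2$. The first part of (ii) follows on replacing $E$ by $\chi_GE$. For the second part, let $\phi=f-ET\chi_Gf$. Then $\tn{\chi_Gf}\le C_0\tn\phi$, so $\tn f\le(1+C_0L_1\sup\|T\|)\tn\phi$.

For (iii), suppose that $I-sET$ has a causal inverse for some $s\in[0,1]$. Its norm is at most $C_0$, because $sE\in\EE$. A Neumann series then gives a causal inverse of $I-s'ET$ whenever $|s'-s|C_0L_1\sup\|T\|\le1/2$. Starting from $s=0$, we reach $s=1$ in finitely many steps.
\end{proof}

\subsection{Design of $\tilde u$}

We call an open set $O\subset\Omega$ \emph{sufficient} if there is $U\in\HH$, with $U(q):H\to L^2(O)$, such that $Z(I+U)$ is robust on $\Omega\setminus O$. Informally, a control acting in $O$ can then handle all the uncertainty located outside $O$.

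\begin{lem}\label{lem:base}
There is a compact set $\mathcal K\subset\Omega$ such that every open set $O$ with $\mathcal K\subset O\subset\Omega$ is sufficient.
\end{lem}

\begin{proof}
By \eqref{eq:compact}, we can choose $\mathcal K$ with $L_1\sup_\Pi\|(1-\chi_{\mathcal K})Z\|\le1/2$. Then $U=0$ works, with $C_0=2$.
\end{proof}

\begin{lem}\label{lem:step}
Let $O\subset\Omega$ be open, let $x_0\in O$, and let $B_R(x_0)$ be a normal ball. If $O\cup B_R(x_0)$ is sufficient, then $O$ is sufficient.
\end{lem}

\begin{proof}
Choose $\rho\in(0,R)$ with $B_\rho\subset O$. Let $h_0$ be given by Proposition \ref{prop:shell} for $\delta=1/(2L_1)$. Divide $[\rho,R]$ into finitely many intervals of length at most $\min(h_0,\alpha)$. By induction, it is enough to prove the following for one such interval $[r_0,r_1]$: if $O$ is open, $B_{r_0}\subset O$, and $O^+=O\cup B_{r_1}$ is sufficient, then $O$ is sufficient.

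Let $U^+$ be associated with $O^+$. Put
\[
T^+=Z(I+U^+),\qquad G=\Omega\setminus O^+\subset\Omega\setminus B_{r_1},\qquad \Sigma'=O^+\setminus O\subset\Sigma .
\]
Let $C_0$ be the robustness constant of $T^+$ on $G$, and let $C_1=L_1\sup\|T^+\|+\sup\|U^+\|$. Choose $\varepsilon>0$ with $4C_0C_1L_1\varepsilon\le1$, and take $V$ and $w$ from Proposition \ref{prop:shell}. By \eqref{eq:holder} and $h\le\alpha$, the function $\chi_\Sigma(x)w(1+i\sigma,x)$ is a slow weight. We denote it again by $w$.

For $f\in H$ define
\[
f_G=\chi_Gf,\qquad g=\chi_{\Sigma'}(f-U^+f_G),\qquad Uf=\chi_OU^+f_G+Vg .
\]
Then $U\in\HH$, and $U$ takes its values in $L^2(O)$. If $f$ vanishes on $O$, then
\[
(I+U)f=(I+U^+)f_G+(I+V)g .
\]

Now let $f$ be a function of time that vanishes on $O$, with $\tn f<\infty$, and let $E\in\EE$. Put
\[
\phi=f-(1-\chi_O)EZ(I+U)f,\qquad Y=Z(I+V)g .
\]
Restricting the definition of $\phi$ to $\Sigma'$ and to $G$, we find
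\begin{align}
g&=\chi_{\Sigma'}\big(\phi+ET^+f_G-U^+f_G+EY\big),\label{eq:g}\\
f_G-\chi_GET^+f_G&=\chi_G(\phi+EY).\label{eq:fG}
\end{align}
By \eqref{eq:class} and \eqref{eq:shell},
\[
\tn{EY}_w\le\tfrac12\tn g_w,\qquad \tn{\chi_GEY}\le L_1\varepsilon\tn g_w .
\]
Since $w\le1$, equations \eqref{eq:g} and \eqref{eq:fG} give
\[
\tn g_w\le2\tn\phi+2C_1\tn{f_G},\qquad \tn{f_G}\le C_0\tn\phi+C_0L_1\varepsilon\tn g_w .
\]
By the choice of $\varepsilon$, it follows that $\tn{f_G}+\tn g_w\le C\tn\phi$.

It remains to remove the weight. For large $|\sigma|$, the norm of $Z(I+V)$ at $1+i\sigma$ is at most $1/(2L_1)$. For the other values of $\sigma$, the weight has a positive lower bound on $\Sigma$. Hence
\[
L_1\tn Y\le\tfrac12\tn g+C\tn g_w .
\]
Using \eqref{eq:g} once more, we get $\tn g\le C\tn\phi$. Finally, $f=f_G+g+\chi_{\Sigma'}U^+f_G$, so $\tn f\le C\tn\phi$. No constant depends on $E$ or $f$.
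\end{proof}

For $f\in H$, write $F_N=((f,e_i))_{i\le N}$.

\begin{prop}\label{prop:Q}
There are $N\ge1$, $m\ge2$ and real $N\times N$ matrices $Q_1,\dots,Q_m$ such that $T=Z(I+U)$ is robust on $\Omega$, where
\[
U(q)f=\chi_\omega\sum_{i=1}^N\Big(\sum_{j=1}^mq^{-j}Q_jF_N\Big)_i\,e_i .
\]
\end{prop}

\begin{proof}
\emph{Step 1: $\omega$ is sufficient.} Call an open set reachable if it is obtained from $\omega$ by finitely many operations $O\mapsto O\cup B_R(x_0)$, where $x_0\in O$ and $B_R(x_0)$ is a normal ball. A finite union of reachable sets is reachable. Let $\Omega^*$ be the union of all reachable sets, which is open.

Let $x\in\Omega$ belong to the closure of $\Omega^*$. There is $R>0$ such that, for all $x_0$ near $x$, the ball $B_R(x_0)$ is normal and contains $x$. Taking $x_0\in\Omega^*$ shows that $x\in\Omega^*$. Since $\Omega$ is connected, $\Omega^*=\Omega$. So some reachable set contains the compact set $\mathcal K$ of Lemma \ref{lem:base}, and is therefore sufficient. Undoing the operations with Lemma \ref{lem:step}, we see that $\omega$ is sufficient.

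\emph{Step 2: the uncertainty inside $\omega$.} Let $U^0$ be associated with $\omega$. By Lemma \ref{lem:robust}(ii), $T^0=Z(I+U^0)(1-\chi_\omega)$ is robust on $\Omega$. For $\eta>0$ set
\[
U^1=U^0(1-\chi_\omega)-(1+\eta q)^{-1}\chi_\omega\in\HH .
\]
Then $Z(I+U^1)-T^0=\eta q(1+\eta q)^{-1}Z\chi_\omega$. On $\Pi$ its norm is at most $C\min(1,\eta|q|)|q|^{-1/2}\le C\sqrt\eta$. By Lemma \ref{lem:robust}(i), we can fix $\eta$ so that $Z(I+U^1)$ is robust on $\Omega$.

\emph{Step 3: finite-dimensional approximation.} Let $U^2=\chi_\omega P_NU^1P_N$. Since $U^1=\chi_\omega U^1$,
\[
Z(U^1-U^2)=ZU^1(I-P_N)+Z\chi_\omega(I-P_N)U^1P_N .
\]
By \eqref{eq:compact}, this tends to zero uniformly on $\Pi$ as $N\to\infty$. Fix $N$ such that $Z(I+U^2)$ is robust on $\Omega$.

The map $q\mapsto1/q$ sends $\Pi\cup\{\infty\}$ onto the closed disc of center $1/2$ and radius $1/2$. As functions of $1/q$, the matrix entries of $P_NU^1P_N$ are continuous on this disc, holomorphic inside, real on the real axis, and zero at $0$. They are therefore uniform limits of real polynomials without constant term. A last use of Lemma \ref{lem:robust}(i) completes the proof.
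\end{proof}

\subsection{Feedback law}

From now on, $T$ is the function given by Proposition \ref{prop:Q}. It is realized by the following system, with input $f$ and state $(y,\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_m)\in(\R^N)^m$:
\begin{equation}\label{eq:S}
\begin{cases}
y'+(\A+\nu)y=f+\chi_\omega\tilde u,\qquad \tilde u=\sum_{i\le N}(U_N)_ie_i,\qquad U_N=\sum_{j\le m}Q_j\zeta_j,\\[2pt]
\zeta_1'+\nu\zeta_1=F_N,\qquad \zeta_j'+\nu\zeta_j=\zeta_{j-1}\quad(2\le j\le m).
\end{cases}
\end{equation}
Indeed, for zero initial data and $f$ supported in $t\ge0$, we have $\J y=Tf$.

The source $f$ is not measured. However, the first equation of \eqref{eq:S} gives $X_N'+\nu X_N=A_NX_N+F_N+J_NU_N$. Set $\xi_1=\zeta_1-X_N$ and $\xi_j=\zeta_j$ for $j\ge2$. Then the equations for $\zeta$ and $U_N$ are equivalent to
\begin{equation}\label{eq:law}
\begin{cases}
U_N=Q_1X_N+\sum_{j\le m}Q_j\xi_j,\\[2pt]
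\xi_1'+\nu\xi_1=-A_NX_N-J_NU_N,\\[2pt]
\xi_2'+\nu\xi_2=\xi_1+X_N,\qquad \xi_j'+\nu\xi_j=\xi_{j-1}\quad(3\le j\le m).
\end{cases}
\end{equation}
This has the form \eqref{eq:lin} and involves neither $a$ nor $b$. It is the controller of Theorem \ref{thm:1}.

\subsection{Design of $\hat u$}\label{sec:hat}

For Theorem \ref{thm:2}, the controller runs a copy of \eqref{eq:S}. Let $G=\Omega\setminus\omega$, and let $k\ge1$ be a gain, to be fixed in Section \ref{sec:wp}. The internal state $(z,\zeta)$ solves \eqref{eq:S} with $z$ in place of $y$ and with the input $k\chi_G(y-z)$ in place of $f$. This defines $\tilde u$. The control applied to \eqref{P} is
\begin{equation}\label{eq:signlaw}
u=\tilde u+\hat u,\qquad \hat u\in-k(y-z)-D\sign\big(\chi_\omega(y-z)\big).
\end{equation}
A solution is required to satisfy \eqref{eq:signlaw} for almost every $t$, with $\hat u$ measurable. With $f$ as in \eqref{eq:f}, the difference $v=y-z$ satisfies
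\begin{equation}\label{eq:v}
v'+(\A+\nu+k)v+D\chi_\omega\sign(\chi_\omega v)\ni f+\chi_\omega d .
\end{equation}
As in \cite{CGP}, the sign term dominates $d$ in the energy estimate for this inclusion. We will see that, for large $k$, the input $k\chi_Gv$ is weakly close to $\chi_Gf$.

\section{Well-Posedness and Decay}\label{sec:wp}

Functions on $[0,\infty)$ are extended by zero, and we put $\tn f_t=\tn{\mathbf 1_{(0,t)}f}$. A bounded causal operator extends uniquely to a causal operator on $L^2_{\rm loc}([0,\infty))$, with the same bound for each $\tn\cdot_t$. This extension respects composition. In this section $E$ is the causal operator of Lemma \ref{lem:gevrey}, and no constant depends on $a$, $b$, $d$, $D$ or $t$.

For every $f\in L^2_{\rm loc}([0,\infty);H)$, system \eqref{eq:S} has a unique solution. Since $\nu=\lambda+1$, the usual energy estimates, applied in turn to $\zeta_1,\dots,\zeta_m$ and $y$, give
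\begin{equation}\label{eq:energy}
e^{\lambda t}\big(\|y(t)\|+|\zeta(t)|\big)+\tn{\J y}_t\le C\big(\|y(0)\|+|\zeta(0)|+\tn f_t\big).
\end{equation}
Moreover $\J y=\J y^0+Tf$, where $y^0$ is the solution with the same initial data and zero input.

\begin{proof}[Proof of Theorem \ref{thm:1}]
The closed loop \eqref{P}, \eqref{eq:law} is equivalent to \eqref{eq:S} together with $f=E\J y+p$. The latter equation reads
\[
(I-ET)f=E\J y^0+p .
\]
By Lemma \ref{lem:robust}(iii), it has exactly one solution $f\in L^2_{\rm loc}([0,\infty);H)$. This solution is real, because $E$ and $T$ commute with complex conjugation. It satisfies
\[
\tn f_t\le C_0\big(L_1\tn{\J y^0}_t+\tn p_t\big)\le C\big(\|y_0\|+|\zeta(0)|+\tn p_t\big).
\]
Insert this in \eqref{eq:energy} and use $|\xi-\zeta|\le\|y\|$ to obtain \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Step 1: existence and uniqueness.} On the real space $L^2(\Omega)$, the operator in \eqref{eq:v} is the subdifferential of the convex lower semicontinuous functional
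\[
\Psi(v)=\frac12\int_\Omega\gamma\nabla v\cdot\nabla v\,dx+\frac{\nu+k}2\|v\|^2+D\|\chi_\omega v\|,
\]
whose domain is $H^1_0(\Omega)$. The sum rule applies because the last two terms are continuous. By \cite[Theorems 3.4 and 3.6]{Br}, for any initial value in $L^2(\Omega)$ and any right-hand side in $L^2_{\rm loc}$, inclusion \eqref{eq:v} has a unique strong solution, and $\Psi(v)$ is locally integrable on $[0,\infty)$.

Given $f$ on an interval of length $t_*\le1$, we can thus compute $v$, then $(z,\zeta)$ from \eqref{eq:S} with input $k\chi_Gv$, and then $y=z+v$. Solutions of the closed loop correspond to fixed points of $f\mapsto E\J y$. For two sources $f_1,f_2$ and the same initial data, the monotonicity of $\sign$ gives
\[
\sup_t\|v_1-v_2\|+\|v_1-v_2\|_{L^2(H^1)}\le C\sqrt{t_*}\,\|f_1-f_2\|_{L^2(L^2)} .
\]
By \eqref{eq:energy}, the same bound holds for $z_1-z_2$, with a constant depending on $k$. So the map is a contraction for some $t_*>0$ that is independent of the initial time and of the data. Iteration gives a unique global solution.

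\emph{Step 2: the estimate for $v$.} Multiply \eqref{eq:v} by $e^{2\lambda t}v$. By (A2), $(d,\chi_\omega v)-D\|\chi_\omega v\|\le0$. Hence, for some $c>0$ depending only on $\gamma$,
\[
\tfrac12e^{2\lambda t}\|v(t)\|^2+c\tn{\J v}_t^2+k\tn v_t^2\le\tfrac12\|v(0)\|^2+\tn f_t\tn v_t .
\]
Set $\mathcal S=\tn f_t+\sqrt k\|v(0)\|$. Young's inequality gives, with $C$ independent of $k$,
\begin{equation}\label{eq:vest}
k\tn v_t\le\mathcal S,\qquad e^{\lambda t}\|v(t)\|+\tn{\J v}_t\le Ck^{-1/2}\mathcal S .
\end{equation}

\emph{Step 3: the reconstruction error.} Let $\varrho=\chi_G(kv-f)$, so that $\tn\varrho_t\le2\mathcal S$. We claim that for each $\varepsilon>0$ there is $C_\varepsilon$, independent of $k$, such that
\begin{equation}\label{eq:rho}
\tn{T\varrho}_t\le\big(2\varepsilon+C_\varepsilon k^{-1/2}\big)\mathcal S .
\end{equation}
Since $\partial\omega$ is negligible, $C_c^\infty(\Omega\setminus\overline\omega)$ is dense in $L^2(G)$. The function $T$ has compact values and vanishes at infinity. By \eqref{eq:compact}, there are $\eta>0$ and finitely many real orthonormal functions $\varphi_i\in C_c^\infty(\Omega\setminus\overline\omega)$ such that the orthogonal projection $P$ onto their span satisfies
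\[
\sup_{q\in\Pi}\big\|T(q)\chi_G-(1+\eta q)^{-1}T(q)P\big\|\le\varepsilon .
\]
The component $n_i$ of $(1+\eta q)^{-1}P\varrho$ along $\varphi_i$ solves
\[
\eta(n_i'+\nu n_i)+n_i=(\varrho,\varphi_i),\qquad n_i(0)=0 .
\]
Testing \eqref{eq:v} with $\varphi_i$ gives $(\varrho,\varphi_i)=-(v,\varphi_i)'-\nu(v,\varphi_i)-(v,\A\varphi_i)$. Therefore $\bar n_i=\eta n_i+(v,\varphi_i)$ solves
\[
\bar n_i'+(\nu+\eta^{-1})\bar n_i=(v,\eta^{-1}\varphi_i-\A\varphi_i),\qquad \bar n_i(0)=(v(0),\varphi_i).
\]
It follows that $\tn{n_i}_t\le C_\varepsilon(\tn v_t+\|v(0)\|)\le 2C_\varepsilon k^{-1/2}\mathcal S$. This proves \eqref{eq:rho}, after enlarging $C_\varepsilon$.

\emph{Step 4: decay.} Let $z^0$ be the solution of \eqref{eq:S} with initial data $(z(0),\zeta(0))$ and zero input. Then $\J y=\J v+\J z^0+T\chi_Gf+T\varrho$, and hence
\[
(I-ET\chi_G)f=E\big(\J v+T\varrho+\J z^0\big).
\]
By Lemma \ref{lem:robust}(ii), $T\chi_G$ is robust on $\Omega$. Part (iii) of that lemma, \eqref{eq:energy}, \eqref{eq:vest} and \eqref{eq:rho} give
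\[
\tn f_t\le C\big(\varepsilon+(1+C_\varepsilon)k^{-1/2}\big)\mathcal S+C\big(\|z(0)\|+|\zeta(0)|\big),
\]
with $C$ independent of $\varepsilon$ and $k$. Choose first $\varepsilon$ and then $k$ so that the coefficient of $\mathcal S$ is at most $1/2$. Then
\[
\tn f_t\le C\big(\|y_0\|+\|z(0)\|+|\zeta(0)|\big)\qquad\text{for all }t\ge0 .
\]
The decay of $v$ follows from \eqref{eq:vest}. The decay of $(z,\zeta)$ follows from \eqref{eq:energy}, since $\tn{k\chi_Gv}_t\le\mathcal S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The closed loop is globally well posed, because $\Phi$ is Lipschitz. The difference $v=y-\bar y$ solves \eqref{P} with $a=\Phi'(\bar y)$, $b=0$, $d=0$ and $p=\Phi(\bar y+v)-\Phi(\bar y)-av$. For each $\varepsilon>0$ we have $|p|\le\varepsilon|v|+C_\varepsilon|v|^{1+2/n}$. The Gagliardo--Nirenberg inequality gives
\[
\|p\|\le\big(\varepsilon+C_\varepsilon'\|v\|^{2/n}\big)\|v\|_{H^1}.
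\]
Choose $\varepsilon$ with $4C\varepsilon^2\le1$, where $C$ is the constant in \eqref{eq:main}. As long as $C_\varepsilon'\|v\|^{2/n}\le\varepsilon$, the last term of \eqref{eq:main} is absorbed by the left-hand side, and the stated estimate holds. For small initial data, this estimate and the continuity of $v$ show that the condition holds for all time.
\end{proof}

\section{Concluding Remarks and Perspectives}\label{sec:end}

Under (A1), a heat equation with known smooth conductivity can be stabilized at any rate, from any open set, by a linear controller that knows only bounds for the potential and the drift. These bounds determine the controller, but no smallness is required of them.

The proofs of the two theorems use only two properties of the unknown term, apart from its being real: causality and \eqref{eq:class}. They therefore cover some unmodeled dynamics as well. For example, consider a delayed term $c(x)y(t-\vartheta(x),x)$, with unknown measurable coefficients such that $|c|\le L$ and $0\le\vartheta\le\vartheta_0$, and with zero prehistory. It acts on $\widehat y$ as multiplication by $c(x)e^{(\lambda-i\sigma)\vartheta(x)}$. It may thus be added to \eqref{P} if $L_1$ is increased by $Le^{\lambda\vartheta_0}$.

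The results have several limitations. The construction uses compactness and many nested scales, so we have no estimate for $N$, $m$ or $C$. The measurements $X_N$ involve the state on all of $\Omega$, and we do not know which localized sensors would suffice. The controllers are dynamic, and we do not know whether a static feedback can have the same property. The Gevrey order two comes from the exponent $1/2$ in \eqref{eq:holder}, and we prove nothing for rougher time dependence. Finally, the weight is tied to the distance defined by $\gamma$. For this reason the method does not treat an unknown conductivity, coupled equations with different diffusivities, or the Stokes system of \cite{CGPP}.

\appendix

\section{Proof of the Kernel Estimates}\label{app:kernel}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $F(\tau)=\re\sqrt{q+\tau}$. Since $\re q\ge1$, the function $|q+\tau|$ increases with $\tau$, and $|q+c\tau|\le c|q+\tau|$ for $c\ge1$. Moreover,
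\begin{equation}\label{eq:F}
F(\tau)\ge\max\big(\sqrt\tau,\,|\kappa|/\sqrt2\big),\qquad \frac1{3|\kappa|}\le F'(\tau)=\re\frac1{2\kappa}\le\frac1{2|\kappa|}.
\end{equation}
Put
\[
\Gamma^+=\frac{e^{-\kappa\ell}}{2\kappa},\qquad \Gamma^-=\mathbf 1_{\{r<s\}}\frac{\sinh(\kappa(r-s))}{\kappa}.
\]
Then $\Gamma=\Gamma^+$ if $\tau>\mu(s)$, and $\Gamma=\theta\Gamma^-+(1-\theta)\Gamma^+$ if $\tau\le\mu(s)$. We have $|\theta|\le1$ and
\[
|\kappa\Gamma^+|+|\partial_r\Gamma^+|=e^{-F(\tau)\ell},\qquad |\kappa\Gamma^-|+|\partial_r\Gamma^-|\le2e^{F(\tau)\ell}\mathbf 1_{\{r<s\}} .
\]

\emph{The principal part.} Consider $\Gamma^+$ for $\tau>\mu(s)$ and $\Gamma^-$ for $\tau\le\mu(s)$. For $r\in(r_0,r_1)$, its contribution to the left-hand side of \eqref{K1} is either zero or at most $2e^{-\mathcal I}$. Here $\mathcal I$ is the integral, over $r'$ between $r$ and $s$, of
\begin{itemize}
\item[(a)] $F(\tau)+F(\mu(r'))$, if $\tau>\mu(s)$ and $r<s$;
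\item[(b)] $F(\tau)-F(\mu(r'))$, if $\tau>\mu(s)$ and $r>s$;
\item[(c)] $F(\mu(r'))-F(\tau)$, if $\tau\le\mu(s)$ and $r<s$.
\end{itemize}
Since $\mu$ decreases and $F$ increases, these integrands are nonnegative. This gives \eqref{K1}.

The contribution to \eqref{K2} is at most $2+2\ell\tau|\kappa|^{-1}e^{-\mathcal I}$. Recall that $M\le\mu\le2M$. The integrand is at least $F(\tau)$ in case (a). It is at least $F(\tau)-F(\tau/2)$ in case (b) with $\tau>4M$, and at least $F(2\tau)-F(\tau)$ in case (c) with $\tau<M/2$. In these three situations \eqref{eq:F} gives $\mathcal I\ge\ell\tau/(6|\kappa|)$, so the contribution is bounded.

There remain cases (b) and (c) with $M/2\le\tau\le4M$. Then $\tau/|\kappa|\le6\beta$, and
\[
|\mu(r')-\tau|\ge|\mu(r')-\mu(s)|=M|r'-s|/h .
\]
Also $F'\ge\frac16|q+M|^{-1/2}$ on $[0,4M]$. Hence $\mathcal I\ge\beta\ell^2/(12h)$, which gives \eqref{K2}.

For $r>r_1$ we have $\Gamma^-=0$. For $\tau>\mu(s)$ we have
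\[
e^{-F(\tau)(r-s)}/w(s)\le e^{-F(\tau)(r-r_1)}\le e^{-\sqrt M(r-r_1)} ,
\]
which gives \eqref{K3}.

\emph{The remainder.} It remains to treat $(1-\theta)\Gamma^+$ for $\tau\le\mu(s)\le2M$. Extend $w$ by $1$ for $r>r_1$. By \eqref{eq:F}, $F(2M)-F(0)\le M|q|^{-1/2}$. Since $h\le1$, it follows that, for $r_0<r<r_1+h$,
\[
\frac{w(r)}{w(s)}e^{-F(\tau)\ell}\le e^{M|q|^{-1/2}}e^{-F(0)(r-r_1)_+} .
\]
If $|q|\ge(1+2M)^2$, then $M|q|^{-1/2}\le1$, $(1+\tau)/|\kappa|\le1$ and $F(0)\ge\sqrt M$. The three estimates follow, because $|1-\theta|\le2$.

Finally, choose $\eta$ so small that $|1-\theta|\le e^{-3M}$ on the compact set $\{q\in\Pi:|q|\le(1+2M)^2\}$. On this set, $|1-\theta|e^{M|q|^{-1/2}}\le e^{-2M}$. The three estimates then follow from $(1+2M)e^{-2M}\le1$ and $e^{-2M}\le e^{-\sqrt M h}$.
\end{proof}

\section{Gevrey Multipliers}\label{app:gevrey}

\begin{proof}[Proof of Lemma \ref{lem:gevrey}]
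Fix $x$ and write $c(t)=(a+\nu,b)(t,x)$, so that $\|c^{(k)}\|_\infty\le(L+\nu)K^k(k!)^2$. Multiplication by $c$ commutes with $e^{\lambda t}$. We may therefore work in $L^2(\R)$ with the usual Fourier transform.

For $j\in\mathbb Z$, let $\pi_j$ be the projection onto the frequencies in $[j,j+1)$. Let $\phi\in C_c^\infty(-2,2)$ equal $1$ near $[-1,1]$. For $l\in\mathbb Z$, let $c_l$ be the image of $c$ under the Fourier multiplier $\phi(\sigma-l)$. Then
\[
\pi_j(c\cdot\pi_{j'}Y)=\pi_j(c_{j-j'}\cdot\pi_{j'}Y),\qquad \|c_l\|_\infty\le C(L+\nu).
\]
For $|l|\ge4$ and $k\ge0$, the function $c_l$ is also the image of $c^{(k)}$ under the multiplier $\phi(\sigma-l)(i\sigma)^{-k}$. The $L^1$ norm of the kernel of this multiplier is controlled by the $H^1$ norm of its symbol, which is at most $C(1+k)(2/|l|)^k\le C(4/|l|)^k$. Thus
\[
\|c_l\|_\infty\le C(L+\nu)\big(4Kk^2/|l|\big)^k .
\]
Take $k$ to be the integer part of $(|l|/(4eK))^{1/2}$. We obtain, for all $l\in\mathbb Z$,
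\[
\|c_l\|_\infty\le C_K(L+\nu)\exp\big(-(|l|/(4eK))^{1/2}\big).
\]

Let $w$ be a slow weight and put $w_j=w(j,x)$. On $[j,j+1)$, the weight lies between $e^{-\alpha}w_j$ and $e^\alpha w_j$. Also $w_j\le e^{\alpha|j-j'|^{1/2}}w_{j'}$. By Young's inequality on $\mathbb Z$, the weighted norm of multiplication by $c$ is at most
\[
L_1:=e^{2\alpha}C_K(L+\nu)\sum_{l\in\mathbb Z}\exp\Big(\alpha|l|^{1/2}-\big(|l|/(4eK)\big)^{1/2}\Big).
\]
The series converges because $\alpha=(16K)^{-1/2}$ and $16>4e$. Squaring and integrating in $x$ gives \eqref{eq:class}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AT} A.~Azouani and E.~S. Titi. Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm. \emph{Evol. Equ. Control Theory}, 3, 2014.

\bibitem{BRS} V.~Barbu, S.~S. Rodrigues, and A.~Shirikyan. Internal exponential stabilization to a nonstationary solution for 3D Navier--Stokes equations. \emph{SIAM J. Control Optim.}, 49, 2011.

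\bibitem{Br} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{CGP} C.~Calle, P.~Guzm\'an, and H.~Parada. Rapid stabilization of the heat equation with localized disturbance. arXiv:2512.19160, 2025.

\bibitem{CGPP} C.~Calle, P.~Guzm\'an, H.~Parada, and J.~Prada. Rapid stabilization for Stokes and Navier--Stokes systems with localized disturbance. arXiv:2610.31790, 2026.

\bibitem{Do} J.~Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D}, 129, 1982.

\bibitem{GMO} F.~Guevara Vasquez, G.~W. Milton, and D.~Onofrei. Active exterior cloaking for the 2D Laplace and Helmholtz equations. \emph{Phys. Rev. Lett.}, 103, 2009.

\bibitem{HP} V.~Hern\'andez-Santamar\'ia and L.~Peralta. Controllability of the stochastic heat equation with spatially dependent or nonlinear noise. arXiv:2612.04791, 2026.

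\bibitem{KD} S.~Kerschbaum and J.~Deutscher. Backstepping control of coupled linear parabolic PDEs with space and time dependent coefficients. \emph{IEEE Trans. Automat. Control}, 65, 2020.

\bibitem{KR} K.~Kunisch and S.~S. Rodrigues. Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.

\bibitem{Kw} H.~Kwakernaak. A condition for robust stabilizability. \emph{Systems Control Lett.}, 2, 1982.

\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20, 1995.

\bibitem{LM} H.~Logemann and B.~M{\aa}rtensson. Adaptive stabilization of infinite-dimensional systems. \emph{IEEE Trans. Automat. Control}, 37, 1992.

\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 1997.

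\bibitem{MK} T.~Meurer and A.~Kugi. Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness. \emph{Automatica}, 45, 2009.

\bibitem{SK} A.~Smyshlyaev and M.~Krstic. \emph{Adaptive Control of Parabolic PDEs}. Princeton University Press, 2010.

\bibitem{SU} J.~Sylvester and G.~Uhlmann. A global uniqueness theorem for an inverse boundary value problem. \emph{Ann. of Math.}, 125, 1987.

\bibitem{Wi} J.~C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Part I. \emph{IEEE Trans. Automat. Control}, 26, 1981.

\bibitem{X} S.~Xiang. Quantitative rapid and finite time stabilization of the heat equation. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.

\bibitem{XXZ} S.~Xiang, Y.~Xiao, and C.~Zhang. Quantitative rapid stabilization for parabolic equations via the linear quadratic theory. arXiv:2606.09063, 2026.

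\bibitem{Za} G.~Zames. Feedback and optimal sensitivity: model reference transformations, multiplicative seminorms, and approximate inverses. \emph{IEEE Trans. Automat. Control}, 26, 1981.

\end{thebibliography}
\end{document}
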